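# Constrained Online Convex Optimization with Memory: The Look-Ahead Needed for Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far ahead a learner must see in order to satisfy adversarial constraints that depend on its last $m+1$ decisions. Abdullah et al. (2026a) suggest, without proof, that this takes perfect predictions over $\Theta(\log T)$ rounds, and they restrict the benchmark to avoid the issue. We settle the question for the unrestricted benchmark. For a normalized Slater margin $\sigma$, let $\gamma>0$ solve
$$\frac{\tanh((m+1)\gamma/2)}{\tanh(\gamma/2)}=m+1-\sigma^2 .$$
When the constraints are revealed $H$ rounds ahead, the minimax regret with zero violation is $\Theta(\sqrt T+Te^{-\gamma H})$. Optimal regret therefore requires a look-ahead of exactly $\frac{\log T}{2\gamma}+\mathcal O(1)$. Below this threshold, the dimension-free minimax violation at optimal regret is $\sqrt T e^{-2\gamma H}$, up to logarithmic factors. The predictions need not be perfect: if $j$-step forecasts have error $\varepsilon_j\le1$, the zero-violation rate is $\Theta(\sqrt T+T\sum_je^{-\gamma j}\varepsilon_j)$. The lower bounds use one affine constraint per round, while the matching algorithms handle general convex functions.

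## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly selects a point of a convex set and competes with the best fixed point in hindsight (Zinkevich 2003). Constrained OCO (COCO) adds time-varying constraints and a second metric, the cumulative constraint violation (CCV). Abdullah, Iosifidis, Elayoubi and Chahed (2026a) study the version COCO-M², where losses and constraints depend on a window $x_{t-m},\dots,x_t$. Ramp limits and thermal envelopes are typical examples.

Memory changes what predictions can accomplish. Without memory, a learner that sees the next constraint simply projects on it. With memory, it may see the constraint and still be unable to meet it. Consider a generator whose output can at most double in each round. Running it near zero is cheap. However, if a demand surge is announced only $H$ rounds ahead, the generator must idle at a level of order $2^{-H}$, at a total cost of order $T2^{-H}$.

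Abdullah et al. (2026a) avoid this difficulty by assuming that each constraint is a sum of memory-less components, and that the benchmark satisfies every component separately. They remark that satisfying general memory constraints would take perfect predictions over $\Theta(\log T)$ rounds. They leave open what richer predictions can achieve against a larger benchmark set.

**Contributions.** We answer this question when the benchmark is any fixed feasible decision. Some Slater margin is necessary (Remark 1), and together with $m$ it determines the exponent $\gamma$ above.

- *Zero violation.* The minimax regret is $\Theta(\sqrt T+T\Lambda)$, where $\Lambda$ is the sum of the forecast errors discounted at rate $\gamma$ (Theorems 1 and 3). This proves the suggested $\Theta(\log T)$ horizon for $\sqrt T$ regret and gives its leading constant. It also shows that sublinear regret needs much less: any $H\to\infty$ suffices.
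- *Shorter look-ahead.* At regret $R$ with $\sqrt T\lesssim R\ll Te^{-\gamma H}$, the dimension-free minimax CCV is $\tilde\Theta(Te^{-2\gamma H}/R)$ (Theorems 2 and 4). At $R\asymp\sqrt T$, bounded violation thus needs asymptotically half the look-ahead of zero violation.

The algorithms need no separability. Once $\Lambda$ is below a constant, they do not need to know the Slater point either. All proofs are in the Appendix.

## 2 Related work

**COCO with Memory.** Anava, Hazan and Mannor (2015) handle memory by moving slowly. With adversarial constraints, Liu, Yang and Ying (2023) obtain $\tilde{\mathcal O}(T^{2/3})$ regret and CCV. Abdullah et al. (2026a) obtain $\tilde{\mathcal O}(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ CCV for fixed $m$, and $\mathcal O(m\log T)$ CCV under perfect predictions and the component-wise benchmark. Their follow-up (2026b) removes separability and treats dynamic regret. It measures prediction errors on gradients evaluated at the learner's own future decisions, whereas our forecasts concern only the functions.

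**Zero Violation.** Exact feasibility has been studied for known static constraints in control (Li, Das and Li 2021), for known window constraints in bandits (Hosseini, Abbasi-Yadkori and Vakili 2026), and for fixed ramp constraints with loss predictions (Badiei, Li and Wierman 2015). Zhou and Tzoumas (2023) allow time-varying constraints, and assume recursive feasibility or a suitable terminal set. Paying regret for a safety buffer goes back at least to Mahdavi, Jin and Yang (2012).

**Look-Ahead.** Exponential benefits of prediction are known for strongly convex costs (Yu et al. 2020). Exponentially discounted forecast errors appear in the upper bounds of Li and Li (2020) and Lin et al. (2022). The closest mechanism to ours is that of Liu and Ozay (2023). By expanding geometrically from an interior point, they show that the safe set of a fixed linear system converges exponentially in the disturbance preview. Their setting has no losses or adversarial constraint functions.

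**Summary.** To our knowledge, no earlier work gives minimax rates in terms of the look-ahead for adversarial constraints with memory, or identifies the optimal exponent.

## 3 Preliminaries

**Notation.** Let $m\ge1$ and $n=m+1$. Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\mathcal P_S$ is the projection on $S$. We write $x_{t-m}^t=(x_{t-m},\dots,x_t)$, $\hat g(x)=g(x,\dots,x)$ and $g^+=\max\{g,0\}$, and we use $\nabla$ for subgradients. The learner acts in rounds $1,\dots,T$ and is scored on $\mathcal T=\{m+1,\dots,T\}$. For $t\notin\mathcal T$ we set $f_t\equiv0$ and $g_t\equiv-\sigma$.

**Background.** The benchmark set is $\mathcal X_T^m=\{x\in\mathcal X:\hat g_t(x)\le0\ \forall t\}$, and the metrics are
$$\mathcal R_T=\sum_{t\in\mathcal T}f_t(x_{t-m}^t)-\min_{u\in\mathcal X_T^m}\sum_{t\in\mathcal T}\hat f_t(u),\qquad \mathcal V_T=\sum_{t\in\mathcal T}g_t^+(x_{t-m}^t).$$
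An algorithm is *safe* if $\mathcal V_T=0$ almost surely on every instance.

**Learning Model & Assumptions.** An oblivious adversary fixes the functions and the forecasts. In round $t$ the learner receives forecasts, selects $x_t$, and then observes $f_t$ and $g_t$. Losses are not forecast.

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $1$. All $f_t,g_t$ are convex and $1$-Lipschitz on $\mathcal X^{m+1}$.

**Assumption 2 (Margin).** For a known $\sigma\in(0,\sqrt m)$, some $x^\circ\in\mathcal X$ satisfies $\hat g_t(x^\circ)\le-\sigma$ for all $t$.

**Assumption 3 (Forecasts).** There is a known profile $0\le\varepsilon_0\le\varepsilon_1\le\dots\le\infty$. In round $t$ the learner receives convex functions $\tilde g_{t+j|t}$, $j\ge0$, with $\sup|\tilde g_{t+j|t}-g_{t+j}|\le\varepsilon_j$.

In unnormalized units, $\sigma$ is the margin divided by $L_g\|\mathcal X\|$, the Lipschitz constant times the diameter. *Exact look-ahead $H$* is the profile with $\varepsilon_j=0$ for $j\le H$ and $\varepsilon_j=\infty$ otherwise.

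**Remark 1.** Without a margin, safety is impossible for every $H<T-m$. On $[0,1]$, take $g_t=|x_t-x_{t-1}|/\sqrt2$ for $m<t<T$ and $g_T=|x_{T-1}-\xi|$ with $\xi\in\{0,1\}$. Safety forces $x_m=\xi$ before $\xi$ is revealed.

**The Exponent.** For $r>0$ define $\psi(r)>0$ by
$$\psi(r)^2=n-\frac{\big(\sum_{i=0}^me^{ri}\big)^2}{\sum_{i=0}^me^{2ri}}=n-\frac{\tanh(nr/2)}{\tanh(r/2)} .$$
The last ratio has logarithmic derivative $n/\sinh(nr)-1/\sinh r<0$, and it decreases from $n$ to $1$. Hence $\psi:(0,\infty)\to(0,\sqrt m)$ is an increasing bijection with a smooth inverse. We set
$$\gamma=\psi^{-1}(\sigma),\qquad\rho=e^\gamma,\qquad \bar\varepsilon_j=\min\{\varepsilon_j,1\},\qquad\Lambda=\sum_{j\ge0}e^{-\gamma j}\bar\varepsilon_j .$$
For exact look-ahead, $\Lambda=e^{-\gamma H}/(\rho-1)$. For $m=1$ we have $\cosh\gamma=1/(1-\sigma^2)$. In general $\gamma\sim\sigma\sqrt{12/(m(m+1)(m+2))}$ as $\sigma\to0$.

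The positive constants $c,C$, and those hidden in $\mathcal O$ and $\Theta$, depend only on $(m,\sigma)$ and may change between lines. They never depend on $T$, $d$ or the profile.

## 4 Limits of Predictions

The exponent $\gamma$ is the fastest rate at which a positive sequence can grow while its windows stay within relative distance $\sigma$ of a constant vector. The next two lemmas give the two sides of this statement.

**Lemma 1.** Let $w\in\mathbb R^n$ be positive with $|\log(w_{i+1}/w_i)|\le r$ for all $i$, and let $s=\|w\|^2/\langle\mathbf 1,w\rangle$. Then $\|w-s\mathbf 1\|\le\psi(r)s$, with equality for $w=(1,e^r,\dots,e^{mr})$.

**Lemma 2 (Extremal constraint).** There are a unit vector $a\in\mathbb R^n$ with $\langle a,\mathbf 1\rangle=-\sigma$ and positive numbers $b_0,\dots,b_{m-1}$, continuous in $\sigma$, such that every real sequence satisfies
$$\langle a,x_{t-m}^t\rangle=Q_t-\rho Q_{t-1},\qquad\text{where } Q_t=\sum_{i=0}^{m-1}b_ix_{t-m+1+i}.$$

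A single linear constraint can therefore cap the growth of a moving average at the factor $\rho$ per round. This yields our first lower bound.

**Theorem 1.** Let $T\ge4m$, $\mathcal X=[0,1]$, $f_t=x_t$ and $x^\circ=1$. Suppose a possibly randomized algorithm has $\mathbb E\mathcal R_T\le R$ and $\mathbb E\mathcal V_T\le V$ on all such instances with affine constraints that satisfy Assumptions 1–3. Then
$$\frac RT+V\ \ge\ c\sum_{0\le j\le T/4}e^{-\gamma j}\bar\varepsilon_j .$$

In high dimension, the adversary can replace one large surprise by many small ones in orthogonal directions. This forces a much larger violation.

**Theorem 2.** Consider exact look-ahead $H$, and let $\sqrt T\le R\le cTe^{-\gamma H}$. There is a domain of dimension at most $T$ on which every algorithm that guarantees $\mathbb E\mathcal R_T\le R$ has, on some instance,
$$\mathbb E\mathcal V_T\ \ge\ \frac{c\,Te^{-2\gamma H}}{(H+1)^3R}.$$
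The constraints are affine, the losses are linear, and the learner may know all the losses and $x^\circ$ in advance.

**Discussion.** These instances satisfy the separability and linearity assumptions of Abdullah et al. (2026a). Taking $H=m$ in Theorem 2 shows that $\mathcal O(\sqrt T)$ regret against $\mathcal X_T^m$ forces $\Omega(\sqrt T)$ CCV, even when every function that involves $x_t$ is known before $x_t$ is chosen. So their logarithmic CCV cannot be obtained against this benchmark from $m$-step function predictions. With their component-wise benchmark, by contrast, $H=m$ already permits zero violation, since each $x_t$ can be chosen to satisfy its own components.

## 5 Algorithm Design & Analysis

The learner maintains a *base* sequence $y_t$, which controls the regret, and a strictly feasible *anchor* sequence $z_t$. It plays a convex combination of the two. Mixing with a safe point is a standard device. With memory, however, changing the mixing weight itself consumes slack, so the weight must rise ahead of time and at the rate allowed by Lemma 1.

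We first show that the anchor can be built from the forecasts at only a constant-factor cost.

**Lemma 3 (Anchor).** There is $\Lambda_0=\Lambda_0(m,\sigma)>0$ with the following property. Suppose that
$$\Lambda\le\Lambda_0\quad\text{or}\quad x^\circ\text{ is known}.\tag{A}$$
Then the learner can fix $\gamma'\in[\gamma/2,\gamma]$ and compute $z_t$ online so that, with $\sigma'=\psi(\gamma')$,
$$g_t(z_{t-m}^t)\le-\sigma'\quad\forall t\in\mathcal T,\qquad\sum_{j\ge0}e^{-\gamma'j}\bar\varepsilon_j\le C\Lambda .$$

For exact look-ahead, $\Lambda\le\Lambda_0$ says that $H$ exceeds a constant. Now define
$$K_j=\frac{e^{-\gamma'\operatorname{dist}(j,[0,m])}}{\sigma'}\quad(j\in\mathbb Z),\qquad\lambda=n\sum_{j\in\mathbb Z}K_j .$$
Note that $K_j\le Ce^{-\gamma'|j|}$ and $\lambda\le C$. Let $v_t\ge g_t^+(y_{t-m}^t)$ be nonnegative bounds on the violations of the base sequence, with $v_t=0$ outside $[1,T]$. The ideal weight is $w_t=\sum_\tau K_{\tau-t}v_\tau$. It depends on the future, so the algorithm estimates it.

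> **Algorithm 1: Anticipatory mixing for COCO-M²**
>
> **Require:** buffer $\delta\ge0$. **For** $t=1,\dots,T$:
> 1. Receive the forecasts and compute $y_t$ and $z_t$.
> 2. Form estimates $\tilde v_{\tau|t}\ge0$ of $v_\tau$, and set $\tilde w_t=\sum_{\tau=1}^TK_{\tau-t}\tilde v_{\tau|t}$.
> 3. Set $\theta_t=\min\{1,\tilde w_t+\delta/\sigma'\}$.
> 4. Play $x_t=(1-\theta_t)y_t+\theta_tz_t$, and observe $f_t,g_t$.

**Lemma 4 (Mixing).** For all $t\in\mathcal T$,
$$g_t(x_{t-m}^t)\le\big(\|\tilde w_{t-m}^t-w_{t-m}^t\|-\delta\big)^+.\tag1$$
If $\tilde w_t\le w_t+\Delta$ for all $t$, then also
$$\sum_{t\in\mathcal T}\big[f_t(x_{t-m}^t)-f_t(y_{t-m}^t)\big]\le\lambda\sum_{t}v_t+nT\Big(\Delta+\frac\delta{\sigma'}\Big).\tag2$$

### 5.1 Zero Violation

Inequality (2) prices the base violation at $\lambda$, so we use $\lambda$ as a penalty. With $G=(1+\lambda)\sqrt n$, the base update is
$$y_{t+1}=\mathcal P_{\mathcal X}\Big(y_t-\frac{\nabla(\hat f_t+\lambda\hat g_t^+)(y_t)}{G\sqrt T}\Big).\tag3$$

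**Theorem 3.** Under Assumptions 1–3 and (A), Algorithm 1 with update (3), and with the estimates and buffer of Appendix B.3, ensures
$$\mathcal V_T=0,\qquad\mathcal R_T\le C(\sqrt T+T\Lambda).$$

**Corollary 1.** Under (A), for $T\ge4m$, the minimax expected regret of safe algorithms is $\Theta(\sqrt T+T\Lambda)$. For exact look-ahead it is $\Theta(\sqrt T+Te^{-\gamma H})$.

**Discussion.** A look-ahead $H=h\log T$ gives the regret exponent $\max\{1/2,1-h\gamma\}$. The same $\gamma$ marks how fast the forecasts may deteriorate. If $\varepsilon_j=e^{rj}/\sqrt T$ for a fixed $r$, the optimal safe regret has order $\sqrt T$ for $r<\gamma$, order $\sqrt T\log T$ for $r=\gamma$, and order $T^{1-\gamma/(2r)}$ for $r>\gamma$.

### 5.2 Shorter Look-Ahead

To match Theorem 2 we need a base sequence whose large violations are rare. We project on $S_t=\{y\in\mathcal X:\hat g_t(y)\le0\}$ and shrink the step as the squared movement accumulates:
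$$y_{t+1}=\mathcal P_{S_{t+1}}\Big(y_t-\frac{\nabla\hat f_t(y_t)}{p_t}\Big),\qquad p_t=\sqrt T\exp\Big(\frac14\sum_{s<t}\|y_{s+1}-y_s\|^2\Big).\tag4$$
The analysis of (4) adapts the exponential-potential argument of Sinha and Vaze (2024).

**Theorem 4.** Consider exact look-ahead $H$ under Assumptions 1–2 and (A). For every $R\ge C\sqrt T$, Algorithm 1 with update (4), and with the estimates and buffer of Appendix B.4, ensures
$$\mathcal R_T\le R,\qquad\mathcal V_T\le\frac{C\,Te^{-2\gamma H}\log T}{R}.$$

**Corollary 2.** Fix a sufficiently large constant $\bar C(m,\sigma)$. Let $V^\star(H)$ be the minimax expected CCV at expected regret $\bar C\sqrt T$, in the worst case over domains. Under (A), for large $T$:

1. If $H\ge\frac{\log T}{2\gamma}$, then $V^\star(H)=0$.
2. If $H\le\frac{\log T}{2\gamma}-C$, then
$$\frac{c\sqrt Te^{-2\gamma H}}{\log^3T}\le V^\star(H)\le C\sqrt Te^{-2\gamma H}\log T.$$

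**Discussion.** There are two thresholds. The violation becomes bounded at $H=\frac{\log T}{4\gamma}+\mathcal O(\log\log T)$. It continues to fall to about $T^{-1/2}$, and then vanishes within a constant number of further rounds, at $H=\frac{\log T}{2\gamma}+\mathcal O(1)$. For small margins, the leading term of the second threshold is approximately $\sqrt{m(m+1)(m+2)/48}\,\sigma^{-1}\log T$.

## 6 Conclusions

One exponent, determined by the memory length and the Slater margin, governs the value of constraint predictions in COCO-M². We found the optimal safe regret up to constants, and the optimal violation below the safety threshold up to a factor $\mathcal O(\log^4T)$. That logarithmic gap remains open. We also did not optimize the dependence of the multiplicative constants on $(m,\sigma)$, and our algorithms take $T$, $\sigma$ and the error profile as inputs.

## Appendix A: Proofs of Section 4

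### A.1 Proof of Lemma 1

Expanding the square gives
$$\|w-s\mathbf 1\|^2=s^2\Big(n-\frac{\langle\mathbf 1,w\rangle^2}{\|w\|^2}\Big).$$
This proves the equality for the geometric vector, which we call $w^*$. Rescale $w$ and $w^*$ to have sum $1$. It remains to show that $\|w\|\le\|w^*\|$.

Sort $w$ increasingly. Consecutive ratios remain at most $e^r$, because each gap between consecutive sorted values is crossed by some pair of neighbors in the original order. Thus $w_i/w_i^*$ is non-increasing, and $w_i-w_i^*$ changes sign at most once, from positive to negative. Since $w_i+w_i^*$ is increasing, some number $\phi$ satisfies $(w_i-w_i^*)(w_i+w_i^*-\phi)\le0$ for all $i$. Summing over $i$ gives $\|w\|^2\le\|w^*\|^2$. ∎

### A.2 Proof of Lemma 2

Take $w=(1,\rho,\dots,\rho^m)$, $s$ as in Lemma 1, and $a=(w-s\mathbf 1)/(\sigma s)$. Then $\|a\|=1$, $\langle a,w\rangle=0$, and
$$\langle a,\mathbf 1\rangle=\frac1\sigma\Big(\frac{\langle\mathbf 1,w\rangle^2}{\|w\|^2}-n\Big)=-\sigma.$$
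Define $b_i=-\rho^{-i-1}\sum_{j=0}^ia_j\rho^j$, so that $b_{-1}=b_m=0$. The entries $a_0<\dots<a_m$ change sign once, from negative to positive, and $\sum_ja_j\rho^j=0$. Hence $b_i>0$ for $0\le i<m$. Finally, $a_i=b_{i-1}-\rho b_i$ for $0\le i\le m$, which is the claimed identity. ∎

### A.3 Proof of Theorem 1

Let $\beta=\sqrt m-\sigma$, $\kappa=1/(\sqrt m\min_ib_i)$ and $J=\lfloor T/4\rfloor$. Define
$$A(x_{t-m}^t)=Q_t-\rho Q_{t-1},\qquad B(x_{t-m}^t)=\beta-\frac1{\sqrt m}\sum_{i=1}^mx_{t-i}\ \ge\ \beta-\kappa Q_{t-1}.$$
Both functions are affine, $1$-Lipschitz, and equal to $-\sigma$ at $\mathbf 1$. The same holds for their convex combinations, and $|A-B|\le2\sqrt n$ on $[0,1]^n$.

**Quiet instance.** Let $g_t=A$ for all $t\in\mathcal T$, with exact forecasts. The point $0$ is feasible, so $\sum_{t\in\mathcal T}\mathbb Ex_t\le R$. There are at least $T/4$ indices $s\in[2m,T-J-1]$, and for these $Q_s$ involves only rounds in $\mathcal T$. Hence one of them has $\mathbb EQ_s\le CR/T$. Fix this $s$.

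**Perturbed instance.** For $0\le j\le J$, replace $g_{s+1+j}$ by
$$(1-\mu_j)A+\mu_jB,\qquad\mu_j=\frac{\bar\varepsilon_j}{2\sqrt n}\le\frac12 .$$
Forecasts issued up to round $s$ are those of the quiet instance, and later ones are exact. Assumption 3 holds because the profile is non-decreasing. The instances are indistinguishable through round $s$, so $Q_s$ has the same law in both.

On the perturbed instance, write $q_j=Q_{s+j}\ge0$ and let $u_j$ be the violation in round $s+1+j$. Then
$$(1-\mu_j)(q_{j+1}-\rho q_j)+\mu_j(\beta-\kappa q_j)\le u_j .$$
Let $k$ be the first index in $[0,J]$ with $q_k>\beta/(2\kappa)$, or $k=J+1$ if there is none. For $j<k$ we obtain
$$q_{j+1}-\rho q_j\le2u_j-\beta\mu_j/2.$$
Multiplying by $\rho^{-j-1}$ and summing over $j<k$ gives
$$q_0+2\mathcal V_T\ \ge\ \rho^{-k}q_k+\frac\beta{2\rho}\sum_{j<k}\rho^{-j}\mu_j .$$
If $k\le J$, then $\rho^{-k}q_k\ge c\sum_{j\ge k}\rho^{-j}$. In either case, $q_0+2\mathcal V_T\ge c\sum_{j\le J}\rho^{-j}\bar\varepsilon_j$. Taking expectations completes the proof. ∎

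### A.4 Proof of Theorem 2

The hypothesis gives $T\ge e^{2\gamma H}/c^2$. For small $c$ this implies $T\ge4(H+m+1)$. With $\beta=\sqrt m-\sigma$, set
$$\nu=\frac{\beta}{2\sqrt m\,(H+1)},\qquad\sigma_1=\frac\sigma{1-\nu},\qquad N=\Big\lfloor\frac{T-m}{H+m+1}\Big\rfloor\ge\frac{cT}{H+1}.$$
Since $\sqrt m(1-\nu)\ge\sigma+\beta/2$, the value $\sigma_1$ lies in a compact subinterval of $(0,\sqrt m)$ that depends only on $(m,\sigma)$. Apply Lemma 2 with $\sigma_1$ to obtain $a$, $b_i$ and $\rho_1$. The $b_i$ lie between positive constants. Smoothness of $\psi^{-1}$ gives $\log\rho_1\le\gamma+C/(H+1)$, and so $\rho_1^H\le C\rho^H$.

**Instances.** Let
$$\mathcal X=\{(p,q)\in[0,\sqrt{1-\nu}]\times\mathbb R_+^N:\|q\|^2\le\nu/2\},\qquad x^\circ=(\sqrt{1-\nu},0).$$
The squared diameter is at most $(1-\nu)+\nu=1$. The linear maps $\xi^k(p,q)=\sqrt{1-\nu}\,p+\sqrt\nu\,q_k$ are $1$-Lipschitz and nonnegative on $\mathcal X$, with $\xi^k(x^\circ)=1-\nu$. Write $\xi_t^k=\xi^k(x_t)$.

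Take $N$ consecutive blocks of length $H+m+1$ in $\mathcal T$, and let $s_k$ be the $m$-th round of block $k$. Outside the blocks, set $f_t\equiv0$ and $g_t\equiv-\sigma$. Forecasts beyond the look-ahead are identically zero. Within block $k$:

- The only nonzero loss occurs in round $s_k$, and equals $P_k=m^{-1/2}\sum_{i=0}^{m-1}\xi^k_{s_k-i}$.
- The constraint in each round $t$ is $\langle a,(\xi^k_{t-m},\dots,\xi^k_t)\rangle$.
- If the block is *attacked*, the constraint of its last round $t=s_k+H+1$ is replaced by $\alpha-m^{-1/2}\sum_{i=1}^m\xi^k_{t-i}$.

Assumption 2 holds whenever $\alpha\le\beta/2$.

Let $V_k$ be the violation in an attacked block, and form $Q_t$ from the sequence $\xi_t^k$. Lemma 2 gives $Q_{s_k+H}\le\rho_1^H(Q_{s_k}+V_k)$. The last constraint gives $\alpha\le V_k+CQ_{s_k+H}$, and we have $Q_{s_k}\le CP_k$. So, for a constant $C_1\ge1$,
$$\alpha\le C_1\rho^H(P_k+V_k).\tag5$$
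Choose
$$\alpha=\frac{8C_1\rho^HR}{N},\qquad M=\Big\lfloor\frac{\nu^2}{2\alpha^2}\Big\rfloor,\qquad W=\frac{\nu^2R}{2N\alpha^2}=\frac{\nu^2N}{128C_1^2\rho^{2H}R}.$$
It suffices to force $\mathbb E\mathcal V_T\ge cW$.

**Case $M=0$.** Here $\nu<2\alpha$, so $W\le\nu R/(N\alpha)\le\rho^{-H}$. We use the domain $[0,1]$ instead. Theorem 1 forces $\mathbb E\mathcal V_T\ge c'\rho^{-H}-R/T$ for a constant $c'$. This is at least $c'W/2$ when the constant in the hypothesis is at most $c'/2$.

**Case $M\ge1$.** Here $\alpha\le\nu\le\beta/2$, so the instances are admissible. From $\alpha\ge R/N$ and $R^2\ge N$ we get $M\le N$ and $M\alpha\le R$.

Draw independent Bernoulli variables $\chi_k$ with mean $M/N$. Attack block $k$ if $\chi_k=1$ and fewer than $M$ earlier blocks were attacked, and let $I_k$ indicate this event. With $Z=\sum_k\chi_k$,
$$\mathbb E\sum_kI_k=\mathbb E\min\{Z,M\}=M-\tfrac12\mathbb E|Z-M|\ge M-\tfrac12\sqrt M\ge M/2 .$$

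Consider the point with $p=0$ and $q_k=I_k\alpha/\sqrt{m\nu}$. It lies in $\mathcal X$ by the choice of $M$, it satisfies every constraint, and its total loss is at most $M\alpha\le R$. The regret guarantee therefore gives $\sum_k\mathbb EP_k\le2R$.

In round $s_k$ the learner cannot yet see the last constraint of block $k$. Thus $P_k$ is independent of $\chi_k$, and $\mathbb E[I_kP_k]\le(M/N)\mathbb EP_k$. By (5),
$$\mathbb E\mathcal V_T\ge\sum_k\mathbb E\Big[I_k\Big(\frac{8R}N-P_k\Big)\Big]\ge\frac{4MR}N-\frac{2MR}N\ge W,$$
where the last step uses $M\ge\nu^2/(4\alpha^2)$. Some fixed realization of $(\chi_k)$ attains this bound. ∎

## Appendix B: Proofs of Section 5

We repeatedly use two facts. The functions $\hat f_t,\hat g_t$ are $\sqrt n$-Lipschitz. Also, if a sequence moves by at most $\eta$ per round, then
$$\|y_{t-m}^t-(y_t,\dots,y_t)\|\le m^{3/2}\eta.\tag6$$

### B.1 Proof of Lemma 3

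If $x^\circ$ is known, take $z_t=x^\circ$ and $\gamma'=\gamma$. This also covers $\Lambda=0$, where all constraints are known in round $1$.

Otherwise let $0<\Lambda<1$, $\ell=\gamma^{-1}\log(1/\Lambda)$ and $J=\lfloor\ell/2\rfloor$. Then $\bar\varepsilon_J\le\Lambda e^{\gamma J}\le e^{-\gamma\ell/2}<1$, so $\varepsilon_J\le e^{-\gamma\ell/2}$. In round $t$, choose $\zeta_t\in\mathcal X$ with
$$\tilde g_{t+j|t}(\zeta_t,\dots,\zeta_t)\le-\sigma+\varepsilon_J\qquad(0\le j\le J).$$
Such a point exists because $x^\circ$ is one. It satisfies $\hat g_{t+j}(\zeta_t)\le-\sigma+2\varepsilon_J$ for these $j$. Put $\zeta_t=\zeta_1$ for $t\le0$, and
$$z_t=\frac1{J+1}\sum_{j=0}^J\zeta_{t-j}.$$
Convexity gives $\hat g_t(z_t)\le-\sigma+2\varepsilon_J$, and $z_t$ moves by at most $1/(J+1)$ per round. By (6),
$$g_t(z_{t-m}^t)\le-\sigma',\qquad\text{where }\sigma'=\sigma-2\varepsilon_J-\frac{m^{3/2}}{J+1}\ge\sigma-\frac C\ell .$$
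For small $\Lambda_0$, the number $\gamma'=\psi^{-1}(\sigma')$ lies in $[\gamma/2,\gamma]$ and satisfies $\gamma-\gamma'\le C/\ell$. Therefore
$$\sum_je^{-\gamma'j}\bar\varepsilon_j\le e^{2C}\sum_{j\le2\ell}e^{-\gamma j}\bar\varepsilon_j+\sum_{j>2\ell}e^{-\gamma j/2}=\mathcal O(\Lambda),$$
since $e^{-\gamma\ell}=\Lambda$. ∎

### B.2 Proof of Lemma 4

Fix $t\in\mathcal T$. All vectors below are indexed by $i=t-m,\dots,t$. For $r\in[0,1]$, the point $x_i$ is within $|\theta_i-r|$ of $(1-r)y_i+rz_i$. Convexity and Lipschitz continuity give
$$g_t(x_{t-m}^t)\le(1-r)v_t-r\sigma'+\|\theta-r\mathbf 1\|.\tag7$$

Each vector $(K_{\tau-i})_i$ satisfies the hypothesis of Lemma 1 with rate $\gamma'$. For $\tau=t$ it equals $\mathbf 1/\sigma'$. Applying Lemma 1 to the terms $\tau\ne t$ and using the triangle inequality, we find $s_0\ge0$ with
$$\|w-(s_0+v_t/\sigma')\mathbf 1\|\le\sigma's_0 .$$
Let $E$ be the right side of (1). Put $\bar\theta_i=\tilde w_i+\delta/\sigma'\ge0$ and $s=s_0+(v_t+\delta)/\sigma'$. Then
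$$\|\bar\theta-s\mathbf 1\|\le\sigma's_0+\delta+E=\sigma's-v_t+E .$$

If $s\le1$, then $|\theta_i-s|\le|\bar\theta_i-s|$, and (7) with $r=s$ gives (1).

If $s>1$, then $1-\theta_i=(1-\bar\theta_i)^+\le|s-\bar\theta_i|/s$. So $\|\theta-\mathbf 1\|\le\sigma'+E$, and (7) with $r=1$ gives (1).

For (2), note that $\|x_t-y_t\|\le\theta_t$. The left side is therefore at most $n\sum_t\theta_t\le n\sum_t(w_t+\Delta+\delta/\sigma')$. Finally, $n\sum_tw_t\le\lambda\sum_tv_t$. ∎

### B.3 Proof of Theorem 3

Start from any $y_1\in\mathcal X$. Projected gradient descent with step $\eta$ and gradients bounded by $G$, on a set of diameter at most $1$, has regret at most $1/(2\eta)+\eta G^2T/2$ (Zinkevich 2003). For $u\in\mathcal X_T^m$, update (3) thus gives
$$\sum_t\big[\hat f_t(y_t)-\hat f_t(u)\big]+\lambda\sum_t\hat g_t^+(y_t)\le G\sqrt T.\tag8$$
The base moves by at most $1/\sqrt T$ per round. By (6), we may take $v_t=\hat g_t^+(y_t)+m^{3/2}/\sqrt T$. Assumption 2 implies $\hat g_t^+\le\sqrt n$.

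Set $\tilde v_{\tau|t}=v_\tau$ for $\tau<t$. For $\tau\ge t$, set
$$\tilde v_{\tau|t}=\min\{\sqrt n,\ \tilde g^+_{\tau|t}(y_t,\dots,y_t)\}+m^{3/2}/\sqrt T .$$
For $j=\tau-t\ge0$, the estimation error is at most
$$\min\{\sqrt n,\ \varepsilon_j+j\sqrt{n/T}\}\le\sqrt n\,(\bar\varepsilon_j+j/\sqrt T).$$
Lemma 3 now gives
$$|\tilde w_t-w_t|\le\Delta:=\sqrt n\sum_{j\ge0}K_j\Big(\bar\varepsilon_j+\frac j{\sqrt T}\Big)\le C\big(\Lambda+T^{-1/2}\big).$$

Choose $\delta=\sqrt n\Delta$. Then (1) gives $\mathcal V_T=0$. Combining (2), (6) and (8), the terms $\lambda\sum_t\hat g_t^+(y_t)$ cancel, and
$$\mathcal R_T\le G\sqrt T+(1+\lambda)m^{3/2}\sqrt T+nT(\Delta+\delta/\sigma')\le C(\sqrt T+T\Lambda).\qquad∎$$

### B.4 Proof of Theorem 4

**Base sequence.** Start from any $y_1\in\mathcal X=S_1$. Let $D_t=\|y_{t+1}-y_t\|\le1$, with $D_t=0$ for $t\le0$. For $1\le t\le T$, take
$$v_t=\sqrt m\sum_{i=1}^mD_{t-i}.$$
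For $t\in\mathcal T$, this bounds $\|y_{t-m}^t-(y_t,\dots,y_t)\|$. Since $y_t\in S_t$, we get $g_t^+(y_{t-m}^t)\le v_t$ and $f_t(y_{t-m}^t)\le\hat f_t(y_t)+v_t$.

Every $u\in\mathcal X_T^m$ lies in $S_{t+1}$, so convexity and the projection inequality give
$$\hat f_t(y_t)-\hat f_t(u)\le\frac{p_t}2\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2-D_t^2\big)+\sqrt nD_t .$$
Put $\Gamma=\sqrt n+(1+\lambda)m^{3/2}$. We sum over $t$ using three observations:

- Since $p_t$ is non-decreasing, the distance terms sum to at most $p_{T+1}/2$.
- Since $p_t\ge\sqrt T$, we have $\Gamma D_t\le p_tD_t^2/6+3\Gamma^2/(2\sqrt T)$.
- Since $e^{x/4}-1\le x/3$ on $[0,1]$, we have $\frac13\sum_tp_tD_t^2\ge p_{T+1}-\sqrt T$.

Together with $\sum_tv_t\le m^{3/2}\sum_tD_t$, these yield
$$\sum_t\big[\hat f_t(y_t)-\hat f_t(u)\big]+(1+\lambda)\sum_tv_t\le\Big(1+\frac32\Gamma^2\Big)\sqrt T-\frac{p_{T+1}}2.\tag9$$
The left side is at least $-\sqrt nT$. Hence $p_{T+1}\le CT$, and
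$$\sum_tv_t^2\le m^3\sum_tD_t^2\le C\log T.\tag{10}$$

**Estimates.** In round $t$, simulate the base with zero future gradients. That is, set $\tilde y_\tau=y_\tau$ for $\tau\le t$, and $\tilde y_\tau=\mathcal P_{S_\tau}(\tilde y_{\tau-1})$ for $t<\tau\le t+H$. For $\tau\le t+H$, compute $\tilde v_{\tau|t}$ from $\tilde y$ by the formula for $v_\tau$. For later $\tau$, set it to zero.

Projections are non-expansive, so $\|\tilde y_{t+j}-y_{t+j}\|\le j\sqrt{n/T}$. Hence $|\tilde v_{t+j|t}-v_{t+j}|\le Cj/\sqrt T$ for $0\le j\le H$. It follows that
$$|\tilde w_t-w_t+h_t|\le\Delta:=C/\sqrt T,\qquad\text{where } h_t=\sum_{j>H}K_jv_{t+j}\ge0 .$$
Lemma 3 gives $\sum_{j>H}K_j\le Ce^{-\gamma H}$. The triangle inequality in $\ell_2$ and (10) then give
$$\sum_th_t^2\le Ce^{-2\gamma H}\log T .$$

**Bounds.** Choose $\delta=\sqrt n\Delta+\omega$ with $\omega>0$. By (1) and the inequality $(x-\omega)^+\le x^2/(4\omega)$,
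$$\mathcal V_T\le\sum_{t\in\mathcal T}\big(\|h_{t-m}^t\|-\omega\big)^+\le\frac n{4\omega}\sum_th_t^2\le\frac{Ce^{-2\gamma H}\log T}\omega .$$
Since $\tilde w_t\le w_t+\Delta$, inequalities (2) and (9) give $\mathcal R_T\le C\sqrt T+nT\omega/\sigma'$. Taking $\omega=\sigma'R/(2nT)$ proves the theorem. ∎

### B.5 Proofs of Corollaries 1 and 2

For Corollary 1, the upper bound is Theorem 3. For the lower bound, take a safe algorithm on $[0,1]$ with worst-case expected regret $R$. Theorem 1 gives $R\ge cT\Lambda-C$, because the terms $j>T/4$ contribute $\mathcal O(1/T)$ to $\Lambda$.

Next take $g_t\equiv-\sigma$ and $f_t=\pm x_t$ with independent uniform signs. The expected regret is half the expected absolute value of a sum of $T-m$ signs. Khintchine's inequality gives $R\ge c\sqrt T$. The two bounds together imply $R\ge c(\sqrt T+T\Lambda)$.

For Corollary 2, if $H\ge\log T/(2\gamma)$ then $T\Lambda\le C\sqrt T$, and Theorem 3 applies. If $H\le\log T/(2\gamma)-C$ with $C$ large enough, then $R=\bar C\sqrt T$ satisfies the hypotheses of Theorems 2 and 4. Since $H+1=\mathcal O(\log T)$ in this range, they give the two stated bounds. ∎
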